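# A short uniform completeness proof for sequent calculi of logics of partial predicates with extended renominations and predicate complement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikitchenko, Shkilniak and Shkilniak introduced nine sequent calculi for pure first-order logics of quasiary predicates with extended renominations, with and without predicate complement. We prove soundness and completeness of all nine by one self-contained argument. The counter-model is given by an explicit formula and is verified by examining a single failing formula of least weight. As usual, the set of totally unessential names is assumed infinite. Completeness is proved for finite sequents and for countable sequents that leave infinitely many of these names unused. For any other valid countable sequent, a finite subsequent is shown to be derivable.

**Key words:** logic, partial predicate, logical consequence, sequent calculus, counter-model, completeness.

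## Introduction

A quasiary predicate is evaluated on a partial assignment of values to names, much as a program condition is evaluated on a state. Sequent calculi for first-order logics of such predicates can be found in [1, 2]. The paper [3] treats extended renominations, which may erase the value of a name, together with the non-monotone composition of predicate complement. Its main result is that nine calculi are sound and complete for nine consequence relations [3, Theorems 10 and 16]. Calculi with equality were later given in [4]. A reduction of satisfiability to classical logic is known for related logics [5], but it does not by itself produce derivations in these calculi.

The completeness proof in [3] builds a sequent tree by a staged procedure and applies König's lemma. Along the way, formulas are brought to special normal forms. The formulas of an unclosed path are shown to form a model (Hintikka) set, with transition conditions corresponding to the sequent forms. Five counter-model theorems and four further variants then cover the nine calculi.

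The aim here is a simpler proof for the same calculi. We also read a counter-model off an unclosed path, but three observations remove most of the work.

1. One table translates signed formulas into statements about truth and falsity domains. In its terms, the counter-models for all nine calculi have the same definition.
2. Every form that removes a formula replaces it by lighter formulas which imply it. A lightest failing formula is therefore never removed, and only four kinds of formulas have to be checked.
3. A renomination of a predicate symbol that cannot be simplified is exactly the list of changes it makes to the canonical data. This defines the basic predicates directly.

The use of persistent formulas and a least counterexample comes from Bachmair and Ganzinger [6]. Giese [7] carried it over to classical tableau and sequent calculi as an alternative to Hintikka sets, and his is the closest earlier method. The grouping of forms follows Smullyan's unifying notation [8]. The four prefixes used below are familiar from tableaux for first-degree entailment [9], and weights of our kind are standard in term rewriting [10]. What we add is the particular table, weight and model that make this method work for all the calculi of [3] at once.

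All necessary definitions are restated below. No result of the cited works is used in the proofs.

## 1. Composition systems and languages

Let $V$ be a set of names and $A$ a nonempty set of values, with $\bot\notin V\cup A$. We write a nominative set (*data*) as a total map $d:V\cup\{\bot\}\to A\cup\{\bot\}$ with $d(\bot)=\bot$. Here $d(x)=\bot$ means that $x$ has no value. The data $d[x\mapsto a]$ sends $x$ to $a$ and agrees with $d$ elsewhere.

An *extended renomination* $\rho$ is a finite set of pairs $(v,s)$ with $s\in V\cup\{\bot\}$ and with distinct *upper names* $v\in V$. Pairs $(v,v)$ are allowed. It acts on $V\cup\{\bot\}$ by sending each such $v$ to $s$ and fixing everything else. We write $d\rho$ for $d\circ\rho$.

The *convolution* $\rho\tau$ consists of the pairs $(v,\rho(\tau(v)))$, where $v$ is an upper name of $\rho$ or $\tau$. The notation $\rho+(v,s)$ means $\rho\cup\{(v,s)\}$ and presupposes that $v$ is not an upper name of $\rho$. Thus

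$$d(\rho\tau)=(d\rho)\tau,\qquad d(\rho+(v,s))=(d\rho)[v\mapsto d(s)].\tag{1}$$

An *R-predicate* $Q$ is a pair of sets of data, its truth domain $T(Q)$ and its falsity domain $F(Q)$. It is a *P-predicate* if these sets are disjoint. A name is *unessential* for $Q$ if changing data at that name alone never affects membership in either domain.

**Basic compositions.** They are given by the following table.

| Predicate | $d$ is in the truth domain iff | $d$ is in the falsity domain iff |
|---|---|---|
| $Ez$ | $d(z)\ne\bot$ | $d(z)=\bot$ |
| $\neg P$ | $d\in F(P)$ | $d\in T(P)$ |
| $P\vee Q$ | $d\in T(P)\cup T(Q)$ | $d\in F(P)\cap F(Q)$ |
| $R_\rho P$ | $d\rho\in T(P)$ | $d\rho\in F(P)$ |
| $\exists xP$ | $d[x\mapsto a]\in T(P)$ for some $a\in A$ | $d[x\mapsto a]\in F(P)$ for all $a\in A$ |
| ${\sim}P$ | $d\notin T(P)\cup F(P)$ | never |

**Languages.** Formulas of $L^{QC}_\bot$ are built from predicate symbols $p$ and the symbols $Ez$ by means of $\neg,\vee,R_\rho,\exists x$ and the predicate complement ${\sim}$. The language $L^Q_\bot$ omits ${\sim}$.

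An infinite set $V_T\subseteq V$ of *totally unessential* names is fixed. For a formula or set of formulas $X$, let $nm(X)$ be the set of names occurring in it. The names in $fu(X)=V_T\setminus nm(X)$ are *fresh* for $X$.

Each $p$ has a set $\nu(p)\supseteq V_T$ of names declared unessential; one may take $\nu(p)=V_T$. Put

$$\nu(Ez)=V\setminus\{z\},\qquad \nu(\neg\Phi)=\nu({\sim}\Phi)=\nu(\Phi),\qquad \nu(\Phi\vee\Psi)=\nu(\Phi)\cap\nu(\Psi),$$

$$\nu(\exists x\Phi)=\nu(\Phi)\cup\{x\},\qquad \nu(R_\rho\Phi)=\{y\in V:\rho^{-1}(y)\subseteq\nu(\Phi)\}.$$

**Interpretations.** An *R-interpretation* $J$ consists of a set $A$ and, for each $p$, an R-predicate $p_J$ for which every name in $\nu(p)$ is unessential. The table then defines $\Phi_J$ for every formula $\Phi$. If all $p_J$ are P-predicates, $J$ is a *P-interpretation*.

**Statement 1.** We have $fu(\Phi)\subseteq\nu(\Phi)$, and every name in $\nu(\Phi)$ is unessential for $\Phi_J$. If $J$ is a P-interpretation, then $\Phi_J$ is a P-predicate.

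*Proof.* Use induction on the formula. For $R_\rho\Phi$, changing $d$ at $y$ changes $d\rho$ only on the finite set $\rho^{-1}(y)$, and this set is $\{y\}$ if $y$ does not occur in $\rho$. The other cases of the first two claims are immediate. For the last claim, each row of the table gives disjoint domains when its arguments have disjoint domains. ∎

## 2. Logical consequence relations

For sets of formulas $\Gamma,\Delta$ and an interpretation $J$, consequence of type T, F or IR means, respectively,

$$\bigcap_{\Phi\in\Gamma}T(\Phi_J)\subseteq\bigcup_{\Psi\in\Delta}T(\Psi_J),\qquad
\bigcap_{\Psi\in\Delta}F(\Psi_J)\subseteq\bigcup_{\Phi\in\Gamma}F(\Phi_J),\qquad
\bigcap_{\Phi\in\Gamma}T(\Phi_J)\cap\bigcap_{\Psi\in\Delta}F(\Psi_J)=\varnothing.$$

Type TF means both T and F. The relations ${}^R{\models_*}$ and ${}^P{\models_*}$ require consequence of type $*$ in all R-interpretations and all P-interpretations of $L^Q_\bot$, respectively. For $L^{QC}_\bot$ the superscripts are $Rc$ and $Pc$.

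A *signed formula* is ${\vdash}\Phi$ or ${\dashv}\Phi$. We write ${\vdash}\Gamma\,{\dashv}\Delta$ for the set obtained by signing the members of $\Gamma$ with $\vdash$ and those of $\Delta$ with $\dashv$. A *prefix* is one of $\vdash,\ \dashv,\ {\vdash}\neg,\ {\dashv}\neg$.

We use three *readings* of signed formulas. In a given reading, $\pi\Phi$ *holds at* $d$ in $J$ if the condition at the head of the column containing $\pi$ is true.

| Reading | $\mathsf t$: $d\in T(\Phi_J)$ | $\mathsf f$: $d\in F(\Phi_J)$ | $\bar{\mathsf t}$: $d\notin T(\Phi_J)$ | $\bar{\mathsf f}$: $d\notin F(\Phi_J)$ |
|---|---|---|---|---|
| T | $\vdash$ | ${\vdash}\neg$ | $\dashv$ | ${\dashv}\neg$ |
| F | ${\dashv}\neg$ | $\dashv$ | ${\vdash}\neg$ | $\vdash$ |
| IR | $\vdash$ | $\dashv$ | none | none |

The entries containing $\neg$ agree with the others because negation exchanges the two domains. In reading IR, only the two signs count as prefixes. Once a reading is fixed, $\mathsf t,\mathsf f,\bar{\mathsf t},\bar{\mathsf f}$ denote the prefixes in its row. Note that $\bar{\mathsf t}$ differs from $\mathsf t$ only in its sign, and likewise $\bar{\mathsf f}$ from $\mathsf f$. In every reading, ${\vdash}Ez$ says $d(z)\ne\bot$ and ${\dashv}Ez$ says $d(z)=\bot$.

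A relation of type T, F or IR has the reading of that name. A relation of type TF has both readings T and F. For a given relation, a *counter-model* of a set of signed formulas consists of one of the relation's readings, an interpretation from its class, and data at which all members of the set hold. Negating the definitions of consequence gives:

**Statement 2.** For each relation $\models$, we have $\Gamma\models\Delta$ iff ${\vdash}\Gamma\,{\dashv}\Delta$ has no counter-model.

Call $\vdash$ and ${\dashv}\neg$ *existential* prefixes, and call $\dashv$ and ${\vdash}\neg$ *universal* prefixes. The former always lie in the columns $\mathsf t,\bar{\mathsf f}$ and the latter in the columns $\mathsf f,\bar{\mathsf t}$. The table of compositions therefore gives:

**Statement 3.** In any reading, let $\pi$ be an existential (respectively, universal) prefix. Then:

- $\pi R_\rho\Phi$ holds at $d$ iff $\pi\Phi$ holds at $d\rho$;
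- $\pi(\Phi\vee\Psi)$ holds at $d$ iff at least one (respectively, each) of $\pi\Phi,\pi\Psi$ holds at $d$;
- $\pi\exists x\Phi$ holds at $d$ iff $\pi\Phi$ holds at $d[x\mapsto a]$ for some (respectively, every) $a\in A$.

A *quantified formula* is a signed formula $\varphi=\pi R_\rho\exists x\Phi$ in which $x$ is not an upper name of $\rho$, or $\varphi=\pi\exists x\Phi$, in which case we put $\rho=\varnothing$. It is existential or universal according to $\pi$. Its *instance* for a name $y$ is $\varphi[y]=\pi R_{\rho+(x,y)}\Phi$. By (1) and Statement 3,

$$\begin{aligned}
\varphi\text{ holds at }d&\iff\pi\Phi\text{ holds at }(d\rho)[x\mapsto a]\text{ for some (respectively, every) }a\in A,\\
\varphi[y]\text{ holds at }d&\iff\pi\Phi\text{ holds at }(d\rho)[x\mapsto d(y)].
\end{aligned}\tag{2}$$

## 3. First-order sequent calculi

A *sequent* is a finite or countable set of signed formulas. It is *derivable* if it is the root of a finite tree built by sequent forms in which every leaf is closed.

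**Closure conditions.** Each condition says that the sequent contains certain formulas:

- C: ${\vdash}\Phi$ and ${\dashv}\Phi$, for some $\Phi$;
- CF: some ${\vdash}R_\rho Ez$ with $\rho(z)=\bot$;
- CL: ${\vdash}\Phi$ and ${\vdash}\neg\Phi$, for some $\Phi$;
- CR: ${\dashv}\Psi$ and ${\dashv}\neg\Psi$, for some $\Psi$;
- CLR: both CL and CR;
- C∼: some $\mathsf f{\sim}\Phi$, that is, ${\vdash}\neg{\sim}\Phi$ in reading T and ${\dashv}{\sim}\Phi$ in reading F.

A sequent is *closed* if it satisfies C, CF, or one of the further conditions of its calculus.

| Calculus | Relation | Further conditions |
|---|---|---|
| $C_\bot^{QIR}$ | ${}^P{\models_{IR}}$ | none |
| $C_\bot^{QT}$ | ${}^P{\models_T}$ | CL |
| $C_\bot^{QF}$ | ${}^P{\models_F}$ | CR |
| $C_\bot^{QTF}$ | ${}^P{\models_{TF}}$ | CLR |
| $C_\bot^{QTFR}$ | ${}^R{\models_{TF}}$ | none |
| $C_\bot^{QCT}$ | ${}^{Pc}{\models_T}$ | CL, C∼ |
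| $C_\bot^{QCF}$ | ${}^{Pc}{\models_F}$ | CR, C∼ |
| $C_\bot^{QCTR}$ | ${}^{Rc}{\models_T}$ | C∼ |
| $C_\bot^{QCFR}$ | ${}^{Rc}{\models_F}$ | C∼ |

From now on, fix any one of these calculi, with its relation $\models$ and its readings. The table of readings shows that

$$\text{containing a pair }\mathsf t\Phi,\ \mathsf f\Phi\text{ is CL in reading T, CR in reading F, and C in reading IR.}\tag{3}$$

**Basic sequent forms.** We list the forms of [3], grouping those that differ only in prefix. A *reduction* $\varphi\Rightarrow\Lambda_1$ or $\varphi\Rightarrow\Lambda_1\mid\Lambda_2$ is the form with conclusion $\varphi,\Sigma$ and premises $\Lambda_i,\Sigma$. A *side formula*, where indicated, must be present in the conclusion and is retained. Below, $\sigma$ is a sign, $\pi$ is a prefix (only a sign in $C_\bot^{QIR}$), $v,z\in V$, and $s\in V\cup\{\bot\}$.

| Name | Reduction | Condition |
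|---|---|---|
| R | $\pi R_\varnothing\Phi\Rightarrow\pi\Phi$ | |
| RI | $\pi R_{\rho+(v,v)}\Phi\Rightarrow\pi R_\rho\Phi$ | |
| RU | $\pi R_{\rho+(v,s)}\Phi\Rightarrow\pi R_\rho\Phi$ | $v\in\nu(\Phi)$ |
| R↑1 | $\pi R_{\rho+(v,z)}p\Rightarrow\pi R_{\rho+(v,\bot)}p$ | side formula ${\dashv}Ez$ |
| R↑2 | $\pi R_{\rho+(z,\bot)}p\Rightarrow\pi R_\rho p$ | side formula ${\dashv}Ez$ |
| RR | $\pi R_\rho R_\tau\Phi\Rightarrow\pi R_{\rho\tau}\Phi$ | |
| R¬ | $\pi R_\rho\neg\Phi\Rightarrow\pi\neg R_\rho\Phi$ | a double negation in $\pi\neg$ is cancelled |
| R∨ | $\pi R_\rho(\Phi\vee\Psi)\Rightarrow\pi(R_\rho\Phi\vee R_\rho\Psi)$ | |
| R∼ | $\pi R_\rho{\sim}\Phi\Rightarrow\pi{\sim}R_\rho\Phi$ | in $L_\bot^{QC}$ |
| RE | $\sigma R_\rho Ez\Rightarrow\sigma Ey$ | $y=\rho(z)\ne\bot$ |
| ¬ | ${\vdash}\neg\Theta\Rightarrow{\dashv}\Theta$ and ${\dashv}\neg\Theta\Rightarrow{\vdash}\Theta$ | any $\Theta$ in $C_\bot^{QIR}$; otherwise $\Theta$ is $Ez$ or $R_\rho Ez$ |
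| ¬¬ | $\sigma\neg\neg\Phi\Rightarrow\sigma\Phi$ | not in $C_\bot^{QIR}$ |
| ∨ | $\pi(\Phi\vee\Psi)\Rightarrow\pi\Phi\mid\pi\Psi$ | $\pi$ existential |
| ∨ | $\pi(\Phi\vee\Psi)\Rightarrow\pi\Phi,\ \pi\Psi$ | $\pi$ universal |
| ∼ | $\mathsf t{\sim}\Phi\Rightarrow\bar{\mathsf t}\Phi,\ \bar{\mathsf f}\Phi$ and $\bar{\mathsf t}{\sim}\Phi\Rightarrow\mathsf t\Phi\mid\mathsf f\Phi$ | in $L_\bot^{QC}$, where each calculus has one reading |
| ∃ | $\varphi\Rightarrow\varphi[z],\ {\vdash}Ez$ | $\varphi$ an existential quantified formula, $z$ fresh for the conclusion |

The remaining three forms obtain their premises by adding a formula to the conclusion:

- ∃v adds $\varphi[y]$, if the conclusion contains ${\vdash}Ey$ and the universal quantified formula $\varphi$;
- Ed has two premises, one adding ${\vdash}Ey$ and the other ${\dashv}Ey$;
- Ev adds ${\vdash}Ez$, where $z$ is fresh for the conclusion.

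It does not matter whether the context $\Sigma$ may repeat the formulas displayed in a conclusion. The soundness proof allows this, and the completeness proof never needs it.

**The main property of sequent forms.** Let $|\rho|$ be the number of occurrences of names in the pairs of $\rho$; the symbol $\bot$ is not counted. Define the *weight* of a formula by

$$w(p)=w(Ez)=1,\qquad w(\neg\Phi)=w(\Phi)+1,\qquad w({\sim}\Phi)=w(\Phi)+2,$$

$$w(\Phi\vee\Psi)=w(\Phi)+w(\Psi)+1,\qquad w(\exists x\Phi)=5w(\Phi),\qquad w(R_\rho\Phi)=(2+|\rho|)\,w(\Phi).$$

Signs do not affect weight.

**Theorem 1.**

1. All formulas on the right of a reduction are lighter than its left side. Every instance of a quantified formula is lighter than that formula.
2. Fix a reduction, a reading of the calculus, an interpretation, and data $d$ at which the side formula, if any, holds. If all formulas of some $\Lambda_i$ hold at $d$, then the left side holds at $d$. For every reduction except ∃, the converse is also true.

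*Proof.* 1. Put $c=2+|\rho|\ge2$. The reductions R and RE remove a factor of at least 2, while RI, RU, R↑1 and R↑2 lower the number of occurrences of names. For RR we have

$$2+|\rho\tau|\le2+|\rho|+|\tau|<(2+|\rho|)(2+|\tau|).$$

In R¬, R∨ and R∼, a weight $c(m+k)$ after the prefix is replaced by $cm+k$, where $k\in\{1,2\}$; cancelling a double negation lowers it further. The cases ¬, ¬¬, ∨ and ∼ are immediate. For instances, use $4<5$ if $\varphi=\pi\exists x\Phi$, and $c+2<5c$ if $\varphi=\pi R_\rho\exists x\Phi$. Since $w(Ez)=1$, this also covers ∃.

2. By (1) and Statement 3, the two sides of R, RI and RR evaluate $\pi\Phi$ at the same data. The same is true of R↑1 and R↑2, with $\Phi=p$, because $d(z)=\bot$. In RU the two data differ only at a name unessential for $\Phi_J$.

The two sides of R¬, R∨ and R∼ are equivalent because these connectives act pointwise. For RE use $(d\rho)(z)=d(y)$. The cases ¬¬ and ∼, and the case ¬ in reading IR, restate the definitions of the compositions. In the other cases of ¬, the domains of $\Theta_J$ are complementary. Hence the two existential prefixes say the same thing about $\Theta$, as do the two universal ones. The case ∨ is Statement 3.

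Finally, for ∃, the formula ${\vdash}Ez$ gives $d(z)\in A$, so $a=d(z)$ is a witness in (2). ∎

**Theorem 2 (soundness).** If ${\vdash}\Gamma\,{\dashv}\Delta$ is derivable, then $\Gamma\models\Delta$.

*Proof.* A closed sequent has no counter-model. Indeed, the formulas in CF and C∼ never hold, and C is contradictory in readings T and F. The remaining cases concern only P-interpretations and follow from (3) and Statement 1.

By Statement 2, it now suffices to turn a counter-model of the conclusion of a form into a counter-model of some premise. For reductions other than ∃, the same data $d$ works by Theorem 1. It also works for Ed, and for ∃v by (2).

For Ev and ∃, take $d'=d[z\mapsto a]$. Here $a\in A$ is arbitrary for Ev and is a witness from (2) for ∃. By Statement 1, the formulas of the conclusion still hold at $d'$, and ${\vdash}Ez$ holds there too. In the case of ∃, the data $(d'\rho)[x\mapsto a]$ and $(d\rho)[x\mapsto a]$ differ at most at $z$, which is unessential for $\Phi_J$. So $\varphi[z]$ holds at $d'$ by (2). ∎

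## 4. The counter-model existence theorem. The completeness theorem

An *unclosed path* is an infinite sequence $\Sigma_0,\Sigma_1,\dots$ of unclosed sequents in which each $\Sigma_{n+1}$ is either $\Sigma_n$ or a premise of a form with conclusion $\Sigma_n$. Put

$$H=\bigcup_n\Sigma_n,\qquad K=\bigcup_m\bigcap_{n\ge m}\Sigma_n.$$

Thus $K$ consists of the formulas that eventually stay on the path. Each finite subset of $K$ lies in some $\Sigma_n$, so $K$ is unclosed. No form removes a formula $\sigma Ey$, so every such formula of $H$ lies in $K$.

The path is *fair* if the following hold.

- (F1) No formula of $K$ is the left side of a reduction whose side formula, if any, lies in $K$. In particular, $K$ contains no existential quantified formula.
- (F2) If $\varphi\in K$ is a universal quantified formula and ${\vdash}Ey\in K$, then $\varphi[y]\in H$.
- (F3) $K$ contains ${\vdash}Ey$ or ${\dashv}Ey$ for every $y\in nm(K)$, and it contains ${\vdash}Ey$ for at least one $y$.

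**Statement 4.** Every underivable sequent $\Sigma_0$ with $fu(\Sigma_0)$ infinite begins a fair unclosed path.

*Proof.* An underivable sequent is unclosed, and any form applied to it has an underivable premise. We always pass to such a premise.

Let $N$ consist of $nm(\Sigma_0)$ and a countably infinite subset of $fu(\Sigma_0)$. Consider only formulas built from names in $N$ and predicate symbols of $\Sigma_0$. Each step will add finitely many names, so $N$ always contains a fresh name.

There are countably many particular reductions and applications of ∃v and Ed, when the context and the fresh name in ∃ are left unspecified. List them so that each occurs infinitely often. Apply Ev once, and then go through the list. Apply each item if the current sequent contains the formulas it requires, and otherwise repeat the sequent. When applying a reduction, remove its left side.

Ev and Ed give (F3). An item whose required formulas lie in $K$ is applied infinitely often. This gives (F2). It also gives (F1), since a formula removed infinitely often is not in $K$. ∎

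**Theorem 3 (counter-model existence).** For every fair unclosed path, $H$ has a counter-model.

*Proof.* **The data.** Put $A=\{y:{\vdash}Ey\in K\}$. Let $\delta(y)=y$ for $y\in A$ and $\delta(y)=\bot$ otherwise. By (F3), $A$ is nonempty, and ${\dashv}Ey\in K$ for each $y\in nm(K)\setminus A$. Since $K$ does not satisfy C, every formula $\sigma Ey$ of $K$ holds at $\delta$.

For a predicate symbol $p$ and data $e$ over $A$, list the differences between $e$ and $\delta$ outside $\nu(p)$:

$$D=\{(v,e(v)):\ v\in V\setminus\nu(p),\ e(v)\ne\delta(v)\}.$$

Since $A\subseteq V$, this set is a renomination whenever it is finite. Let $p\langle e\rangle$ be the formula $p$ if $D$ is empty, and $R_Dp$ if $D$ is finite and nonempty. Otherwise leave it undefined. Clearly $p\langle\delta\rangle=p$. We claim that

$$\pi R_\rho p\in K\quad\text{implies}\quad p\langle\delta\rho\rangle=R_\rho p.\tag{4}$$

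We apply (F1) to the reductions named below. First, $\rho\ne\varnothing$ by R. For each $(v,s)\in\rho$:

- $v\notin\nu(p)$, by RU;
- $s\in A\cup\{\bot\}$, by R↑1, and hence $(\delta\rho)(v)=\delta(s)=s$;
- $s\ne\delta(v)$, by RI if $v\in A$ and by R↑2 if $v\notin A$.

Outside the upper names of $\rho$, the data $\delta\rho$ and $\delta$ agree. So $D=\rho$ for $e=\delta\rho$, which proves (4).

**The interpretation.** Given a reading of the calculus, define $J$ by

$$T(p_J)=\{e:\ \mathsf t\,p\langle e\rangle\in K\},\qquad F(p_J)=\{e:\ \mathsf f\,p\langle e\rangle\in K\}.\tag{5}$$

Data with $p\langle e\rangle$ undefined belong to neither domain. The names in $\nu(p)$ are unessential for $p_J$, because $D$ ignores them. Hence $J$ is an R-interpretation.

Suppose the relation requires a P-interpretation. If $J$ is not one, then $K$ contains a pair $\mathsf t\Phi,\mathsf f\Phi$. For types T, F and IR, this would close $K$, by (3). For type TF, failure in both readings would close $K$ by CLR. In every case, then, we can fix a reading for which $J$ lies in the required class.

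**The verification.** Suppose some formula of $H$ fails at $\delta$, and let $\varphi$ be one of least weight.

If $\varphi\notin K$, it was removed by a reduction somewhere on the path. The formulas that replaced it lie in $H$ and are lighter, so they hold at $\delta$. The side formula, if any, is some ${\dashv}Ez\in K$ and also holds. By Theorem 1, $\varphi$ holds, a contradiction.

So $\varphi\in K$, and we again apply (F1). By ¬¬, or by ¬ in $C_\bot^{QIR}$, we can write $\varphi=\pi\Phi$ with $\Phi$ not a negation. By ∨, the formula $\Phi$ is not a disjunction. If $\Phi=R_\rho\Psi$, then by RR, R¬, R∨ and R∼ the formula $\Psi$ is $p$, $Ez$ or $\exists x\Theta$. In the last case $x$ is not an upper name of $\rho$, by RU, since $x\in\nu(\exists x\Theta)$. Four cases remain.

1. *$\Phi$ is $p$ or $R_\rho p$.* By (4) and (5), $\delta\in T(\Phi_J)$ iff $\mathsf t\Phi\in K$, and $\delta\in F(\Phi_J)$ iff $\mathsf f\Phi\in K$. So $\varphi$ holds if $\pi$ is $\mathsf t$ or $\mathsf f$. If $\pi=\bar{\mathsf t}$, then $\mathsf t\Phi\notin K$ because C fails, and again $\varphi$ holds. The same argument applies to $\bar{\mathsf f}$ and $\mathsf f$.

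2. *$\Phi$ is $Ez$ or $R_\rho Ez$.* By ¬, the prefix $\pi$ is a sign. We have already seen that the formulas $\sigma Ez$ of $K$ hold. If $\Phi=R_\rho Ez$, then $\rho(z)=\bot$ by RE, and $\pi$ is $\dashv$ because CF fails. Such a formula holds at all data.

3. *$\Phi$ is ${\sim}\Psi$.* The reductions ∼ exclude the prefixes $\mathsf t$ and $\bar{\mathsf t}$, and the failure of C∼ excludes $\mathsf f$. So $\pi=\bar{\mathsf f}$, and $\varphi$ holds because $F(\Phi_J)=\varnothing$.

4. *$\varphi$ is a quantified formula.* It is universal by (F1). For every $y\in A$, the instance $\varphi[y]$ lies in $H$ by (F2). It is lighter than $\varphi$, so it holds at $\delta$. Since $\delta(y)=y$ runs through all of $A$, (2) shows that $\varphi$ holds.

Each case contradicts the choice of $\varphi$. ∎

**Theorem 4 (completeness).** Take any of the nine calculi and its relation $\models$. Let $\Gamma,\Delta$ be finite or countable, with $\Gamma\models\Delta$.

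1. If $fu(\Gamma\cup\Delta)$ is infinite, in particular if $\Gamma$ and $\Delta$ are finite, then ${\vdash}\Gamma\,{\dashv}\Delta$ is derivable.
2. Whatever $fu(\Gamma\cup\Delta)$ may be, some finite subsequent of ${\vdash}\Gamma\,{\dashv}\Delta$ is derivable.

*Proof.* 1. If the sequent were underivable, Statement 4 and Theorem 3 would give a counter-model of a set $H$ containing it. This contradicts Statement 2.

2. Add a countably infinite set $Z$ of new names to $V$, to $V_T$ and to every $\nu(p)$. A set of old signed formulas has a counter-model in the old language iff it has one in the new language. In one direction, let the basic predicates ignore $Z$. In the other, fix their arguments on $Z$ at the values given by the counter-model's data. The compositions in old formulas neither read nor change these values.

By part 1, our sequent therefore has a derivation in the new language. Only finitely many formulas are displayed in its forms or used to close its leaves. Deleting all other formulas from every node gives a derivation of a finite subsequent $\Sigma'$. By Theorem 2, $\Sigma'$ has no counter-model in the new language, and hence none in the old. By part 1, it is derivable in the old language. ∎

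The supply of fresh names in part 1 is also presupposed by the procedure of [3], which draws a new name from $V_T$ at every application of ∃. It cannot simply be omitted.

**Example.** Let $V_T$ be countable, let $\Gamma=\{\exists xp\}\cup\{Ez:z\in V_T\}$, and let $\Delta=\{\exists x(p\vee q)\}$. Then $\Gamma\models\Delta$ for all nine relations. No node of a tree with root ${\vdash}\Gamma\,{\dashv}\Delta$ has a fresh name, so ${\vdash}\exists xp$ is never reduced. It cannot help to close a leaf either, since no other formula containing $\exists xp$ can arise. A derivation would thus remain a derivation after deleting ${\vdash}\exists xp$. But the remaining sequent has a counter-model, with $p$ and $q$ everywhere false and every name assigned a value. By Theorem 2, ${\vdash}\Gamma\,{\dashv}\Delta$ is not derivable.

## Conclusion

The soundness and completeness theorems of [3] have been obtained for all nine calculi, with no added forms or closure conditions. Completeness holds for finite sequents and for countable sequents with infinitely many fresh names. For the remaining countable sequents it holds in the form of a derivable finite subsequent.

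A single enumeration replaces the staged tree construction and König's lemma. Identity (4) replaces the Rs- and Un-normal forms of [3], and definition (5) replaces its separate counter-models. No list of model-set transition conditions is needed: the weight disposes of all reductions at once, using the same semantic facts that give soundness.
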